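# Characterizing Type 2 via Jittering: A Solution of Maurey's Extension Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

For denoising a signal in a subspace under Euclidean perturbations, worst-case robust linear estimators can be obtained by jittering, that is, by training with Gaussian noise. For perturbations bounded in another norm, every linear estimator may be far from optimal. Maurey's extension theorem of 1974 rules this out for norms of type 2, and the Maurey extension problem asks whether the converse holds. We settle both standard forms of this problem for real Banach spaces. First, we prove that a space has type 2 if every operator from a subspace into a space of cotype 2 extends to the whole space. This was known under additional structural assumptions, for example for Banach lattices. Second, we construct a space that fails type 2 although every Hilbert-valued operator on a subspace extends.

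## 1 Introduction

Linear estimators are easy to train and to certify, so it is useful to know when they are as robust as the best nonlinear ones. Krainovic, Soltanolkotabi, and Heckel [KSH23] studied denoising of a signal in a high-dimensional subspace under $\ell_2$-perturbations. They showed that the most robust symmetric linear estimator is also optimal for Gaussian noise of a suitably chosen level. A worst-case problem is thereby replaced with a Gaussian one, in which only the noise inside the signal subspace matters.

In this work we study a related question in the geometry of Banach spaces. Let a signal $x$ lie in a subspace $E$ of a Banach space $X$. We observe $y=x+e$ with $\|e\|\le1$ and wish to estimate $Tx$, where $T\colon E\to Z$ is a bounded operator. Applying $T$ to any point of $E$ within distance one of $y$ gives error at most $2\|T\|$. A linear estimator $H\colon X\to Z$ has finite worst-case error only if it agrees with $T$ on $E$, and then
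$$
\sup_{x\in E,\ \|e\|\le1}\|H(x+e)-Tx\|_Z=\|H\|.
$$
Thus a robust linear estimator is the same thing as a bounded extension of $T$.

Maurey [Mau74] proved that such an extension always exists if $X$ has type 2 and $Z$ has cotype 2. Type 2 means that Gaussian noise with the covariance of a bounded perturbation is itself bounded in mean square. It is therefore the natural condition for jittering to work. The Maurey extension problem asks whether it is also necessary. The problem is posed either for all targets $Z$ of cotype 2 [CN03] or for Hilbert targets only [MP86]. As far as we know, both forms have remained open.

**Results for targets of cotype 2.** We show that the answer is yes, and that it suffices to consider subspaces of $\ell_1(\ell_2)$ as targets. In terms of estimation, linear estimators are optimal up to a constant for all losses that are sums of Euclidean seminorms if and only if $X$ has type 2. In that case, jittering finds such an estimator.

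**Results for Hilbert targets.** Here the answer is no. The dual of a convexified Tsirelson-type space fails type 2, yet all Hilbert-valued operators on its subspaces extend. The two properties that go by the name "Maurey extension property" are therefore different.

## 2 Related work

**The extension problem.** Milman and Pisier [MP86] showed that the extension property for Hilbert targets implies weak type 2, which is strictly weaker than type 2. The closest work to ours is by Casazza and Nielsen [CN03]. They proved that the property for cotype 2 targets forces every operator from $\ell_\infty$ to $X^*$ to be 2-summing. They deduced type 2 for spaces with the Gaussian average property, spaces with the Gordon–Lewis property, and subspaces of lattices of finite cotype. We remove all such assumptions. Our Lemma 3 is a version of their factorization result, proved with the graph argument of Lindenstrauss and Tzafriri [LT71].

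**Gaussian noise versus worst-case noise.** Before [KSH23], links between regularized linear estimators and worst-case recovery were established for Hilbert norms [MM79] and for linear functionals [Don94]. Least favorable Gaussian covariances are used in [JN18] to prove near-optimality of linear estimators. Our Lemma 1 is a Gaussian reading of the classical trace duality for extensions. The upper bound in Theorem 1 is a constructive form of Maurey's theorem. Our contribution is the converse.

**Random sections.** The low $M^*$-estimate [PT86, Gor88] gives a large subspace on which a norm dominates a multiple of the Euclidean norm. We need a version that treats all scales at once, with no loss in the number of scales. We derive it from Gordon's comparison theorem [Gor85]. Comparisons involving several independent matrices also appear in [ABG+24]. Our use of $K$-convexity follows [FT79].

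**Tsirelson-type spaces.** The predual of our example is a variant of Johnson's modified, convexified Tsirelson space [Tsi74, FJ74, Joh76, Joh80]. The approximation by disjointly supported vectors in Lemma 4 also comes from Johnson's work. The new point is that the dual has the extension property with a constant independent of the rank of the operator.

## 3 Theory for robust reconstruction under perturbations in a general norm

### 3.1 Problem setup

All spaces are real. We write $\|\cdot\|$ for the norm of a Banach space $X\neq\{0\}$, $|\cdot|$ for the Euclidean norm, and $g=(g_i)$ for a standard Gaussian vector. The type 2 constant $T_2(X)$ is the least constant with
$$
\Big(\mathbb E\Big\|\sum_i g_ix_i\Big\|^2\Big)^{1/2}\le T_2(X)\Big(\sum_i\|x_i\|^2\Big)^{1/2}
$$
for all finite sequences in $X$. Cotype 2 is defined by the reverse inequality. The $K$-convexity constant $K(X)$ is the supremum over $m$ of the norm of $f\mapsto\sum_{i\le m}g_i\,\mathbb E[g_if]$ on $X$-valued square-integrable functions of $g$.

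An *instance* consists of a finite-dimensional subspace $V\subset X$, an injective linear map $U\colon\mathbb R^d\to V$, and a *group loss*. By this we mean a norm on $\mathbb R^d$ of the form $L(c)=\sum_j|D_jc|$, with finitely many matrices $D_j$. The robust risk of an estimator $f\colon V\to\mathbb R^d$ is
$$
R(f)=\sup\{L(f(Uc+e)-c):\ |c|\le1,\ e\in V,\ \|e\|\le1\}.
$$
Its infimum $R^*$ over all estimators satisfies
$$
\omega\le R^*\le2\omega,\qquad \omega=\max\{L(c):|c|\le1,\ \|Uc\|\le1\}. \tag{1}
$$
For the lower bound, note that a maximizer $c$ and its negative can both produce the measurement zero. For the upper bound, output any signal consistent with the measurement.

Jittering replaces the signal and the perturbation with independent vectors $c\sim\mathcal N(0,\Sigma)$ and $w\sim\mathcal N(0,Q)$. Here $\Sigma$ and $Q$ are positive definite, and coordinates on $V$ are fixed. The jittering risk and the *jittering estimator*, which minimizes it, are
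$$
J_{\Sigma,Q}(f)=\mathbb E\,L(f(Uc+w)-c),\qquad H_{\Sigma,Q}=\Sigma U^T(U\Sigma U^T+Q)^{-1}.
$$
We measure the price of linearity and the price of jittering by
$$
\Lambda(X)=\sup_{\text{instances}}\ \min_{H\text{ linear}}\frac{R(H)}{R^*},\qquad
\Lambda_J(X)=\sup_{\text{instances}}\ \inf_{\Sigma,Q}\frac{R(H_{\Sigma,Q})}{R^*}.
$$

### 3.2 Robust linear maps via jittering

Let $E\subset V$ be finite-dimensional. A *unit jitter* is a Gaussian vector
$$
w=ug=\sum_{i=1}^m g_ix_i,\qquad x_i\in V,\quad\sum_i\|x_i\|^2\le1 .
$$
Its part inside the signal subspace is $w_\parallel=uP_Fg$, where $P_F$ is the orthogonal projection of $\mathbb R^m$ onto $F=u^{-1}(E)$. Both of our theorems rest on the following form of trace duality, which resembles the equivalence between robustness and jittering and holds for every norm.

**Lemma 1.** *For every linear map $T$ from $E$ to a Euclidean space,*
$$
\min\{\|H\|^2: H\text{ linear on }V,\ H|_E=T\}=\max_{w\text{ unit jitter}}\mathbb E|Tw_\parallel|^2 .
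$$

### 3.3 Group losses

Our first result identifies the norms for which linear estimators are near-optimal.

**Theorem 1.** *The quantities $\Lambda(X)$, $\Lambda_J(X)$, and $T_2(X)$ are either all finite or all infinite. More precisely,*
$$
\Lambda(X)\le\Lambda_J(X)\le8\,T_2(X),
$$
*and if $\Lambda(X)<\infty$, then $K(X)<\infty$ and*
$$
T_2(X)\le1700\,K(X)\,\Lambda(X)^2 .
$$

So if linear estimators are optimal up to a constant across all instances, then jittering estimators are too.

The proof is in Appendix A. Starting from a unit jitter of large norm, we construct a signal subspace and a loss for which $w_\parallel$ is still large. The difficulty is that the size of the jitter may be spread over many spectral scales, each contributing little. Treating one scale at a time yields only weak type 2. We instead keep a random half of every scale, and show that on the resulting subspace the norm dominates the *sum* of the Euclidean norms of the scales. This sum is a group loss.

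#### 3.3.1 The Maurey extension problem

Let $\ell_1(\ell_2)$ be the $\ell_1$-sum of countably many copies of $\ell_2$. It embeds isometrically into $L_1$ and hence has cotype 2.

**Corollary 1.** *For a Banach space $X$, the following are equivalent.*

1. *$X$ has type 2.*
2. *Every bounded operator from a closed subspace of $X$ into a Banach space $Z$ of cotype 2 extends to a bounded operator $X\to Z$.*
3. *The same holds whenever $Z$ is a closed subspace of $\ell_1(\ell_2)$.*

The implication from 1 to 2 is Maurey's theorem, and 3 is a special case of 2. We prove that 3 implies 1 in Appendix B.

### 3.4 Euclidean losses

The loss used to prove Theorem 1 is a sum of many Euclidean terms. Our second result shows that a single term does not suffice.

**Theorem 2.** *There are a reflexive Banach space $X$ with an unconditional basis and a constant $M$ with the following properties.*

1. *$X$ does not have type 2.*
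2. *Every bounded operator $T$ from a subspace of $X$ into a Hilbert space extends to $X$ with norm at most $M\|T\|$.*

In this space, jittering is optimal up to a constant for all Euclidean losses $L(c)=|Dc|$, although unit jitters can have arbitrarily large expected norm. Moreover, $X^*$ has type 2. Hence both $X$ and $X^*$ have the extension property for Hilbert targets, and $X$ is not isomorphic to a Hilbert space.

The proof is in Appendix C. The jittering risk in Lemma 1 is a sum of squared singular values. We split it into very long windows and control each window with one operator defined on all of $X$. Uniform smoothness of $X^*$ lets us combine these operators without loss.

## 4 Conclusion

Our results resolve the Maurey extension problem in both forms. The extension property for targets of cotype 2 characterizes type 2, and the property for Hilbert targets does not. We have not determined whether the single target $\ell_1$ suffices in Corollary 1, or whether $T_2(X)$ is bounded by a polynomial in $\Lambda(X)$ alone.

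## A Proof of Theorem 1

We first bound the price of linearity from below, then bound the price of jittering from above, and finally prove the lemmas.

### A.1 Lower bounding the price of linearity

Assume $\Lambda=\Lambda(X)<\infty$, and note that $\Lambda\ge1$. We show that for every finite-dimensional $V\subset X$, all $x_1,\dots,x_m\in V$, and all $x_1^*,\dots,x_m^*\in V^*$,
$$
\sum_i x_i^*(x_i)\le1700\,\Lambda^2\Big(\sum_i\|x_i\|^2\Big)^{1/2}\,\mathbb E\Big\|\sum_ig_ix_i^*\Big\|_{V^*}. \tag{2}
$$
By homogeneity we may take the last two factors to equal one.

**Splitting the jitter into scales.** Define $u\colon\mathbb R^m\to V$ by $ua=\sum_ia_ix_i$, and $v\colon V\to\mathbb R^m$ by $vx=(x_i^*(x))_i$. Write $vu=OW$ with $O$ orthogonal and $W$ positive semidefinite. The left side of (2) equals $\operatorname{tr}(vu)\le\operatorname{tr}W$. Since $\langle g,Wa\rangle=\langle Og,vua\rangle$ and $Og$ is standard Gaussian,
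$$
\mathbb E\sup_{\|ua\|\le1}\langle g,Wa\rangle\le1. \tag{3}
$$

We now work in an orthonormal eigenbasis of $W$. Let $\mu_1\ge\dots\ge\mu_r>0$ be the nonzero eigenvalues. Unit vectors satisfy $\|ua\|\le1$, so (3) gives $\mu_1\le\sqrt{\pi/2}$. This proves (2) if $r\le2$.

Otherwise, let $\ell\ge1$ be the largest integer with $2^{\ell+1}-1\le r$. For $1\le j\le\ell$, set
$$
I_j=\{2^j,\dots,2^{j+1}-1\},\qquad\lambda_j=\min_{i\in I_j}\mu_i .
$$
Each eigenvalue in the dyadic block following $I_j$ is at most $\lambda_j$. Therefore
$$
\operatorname{tr}W\le3\sqrt{\pi/2}+2\sum_{j=1}^\ell2^j\lambda_j. \tag{4}
$$

Let $B$ be the set of vectors $a$ supported on $I_1\cup\dots\cup I_\ell$ with $\|ua\|\le1$, and write $a_j$ for the block of $a$ on $I_j$. The map $W$, and hence $u$, is injective on these coordinates, so $B$ is compact. We have $\sum_j\lambda_j^2|a_j-a_j'|^2\le|W(a-a')|^2$. The Sudakov–Fernique inequality and (3) thus give
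$$
\mathbb E\max_{a\in B}\sum_j\lambda_j\langle g_j,a_j\rangle\le1, \tag{5}
$$
where $g_j$ now denotes the block of $g$ on $I_j$.

**Choosing the subspace and the loss.** Let $\kappa_j$ be the expected Euclidean norm of a standard Gaussian vector in dimension $2^{j-1}$. Comparison with the $\ell_1$-norm gives $\kappa_j^2\ge2^j/\pi$. The following lemma is proved in Section A.4.

**Lemma 2.** *If a nonempty compact set $B\subset\bigoplus_j\mathbb R^{2^j}$ and weights $\lambda_j>0$ satisfy (5), then there are subspaces $F_j\subset\mathbb R^{2^j}$ of dimension $2^{j-1}$ such that*
$$
\sum_j\lambda_j\kappa_j|a_j|\le4\qquad\text{for all }a\in B\cap\bigoplus_jF_j .
$$

Let $F=\bigoplus_jF_j$ and $E=u(F)$. Define a group loss on $E$ by
$$
L_0(ua)=\frac14\sum_j\lambda_j\kappa_j|a_j|,\qquad a\in F.
$$
By Lemma 2 and homogeneity, $L_0(x)\le\|x\|$ on $E$. On the other hand, the part $uP_Fg$ of the jitter has large loss:
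$$
\mathbb E\,L_0(uP_Fg)=\frac14\sum_j\lambda_j\kappa_j^2\ge\frac1{4\pi}\sum_j2^j\lambda_j. \tag{6}
$$

**Robustness bounds the jittering risk.** The next lemma, proved in Section A.5, is where we use that linear estimators are near-optimal.

**Lemma 3.** *Let $E\subset V\subset X$ be finite-dimensional, and let $L_0$ be a group loss on $E$ with $L_0\le\|\cdot\|$. Then there is a linear map $A$ from $V$ to a Euclidean space with $\|A\|\le64\Lambda^2$ and $L_0(x)\le|Ax|$ for all $x\in E$.*

As in Lemma 1, discarding the independent noise component $u(I-P_F)g$ can only reduce the mean squared error. Hence
$$
\mathbb E\,L_0(uP_Fg)\le\big(\mathbb E|AuP_Fg|^2\big)^{1/2}\le\big(\mathbb E|Aug|^2\big)^{1/2}
=\Big(\sum_i|Ax_i|^2\Big)^{1/2}\le64\Lambda^2 .
$$
Together with (4) and (6), this gives
$$
\operatorname{tr}W\le3\sqrt{\pi/2}+512\pi\Lambda^2\le1700\Lambda^2,
$$
which proves (2).

**From (2) to type 2.** Pisier's theorem ([Pis82]; see [Pis89, Chapter 2] for the Gaussian form) states that $K(X)<\infty$ unless, for every $n$, there are $x_1,\dots,x_n\in X$ with
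$$
\frac12\sum_i|a_i|\le\Big\|\sum_ia_ix_i\Big\|\le\sum_i|a_i|\qquad\text{for all }a\in\mathbb R^n .
$$
Apply (2) to such vectors and their coordinate functionals on $V=\operatorname{span}(x_i)$. Since $\|\sum_ig_ix_i^*\|_{V^*}\le2\max_i|g_i|$, we obtain
$$
n\le3400\Lambda^2\sqrt{2n\log(2n)} .
$$
This fails for large $n$, so $K(X)<\infty$.

Now let $x_1,\dots,x_m\in X$ be arbitrary, with span $V$. By duality there is a $V^*$-valued function $f$ of $g$ with $\mathbb E\|f\|_{V^*}^2=1$ and
$$
\Big(\mathbb E\Big\|\sum_ig_ix_i\Big\|^2\Big)^{1/2}=\mathbb E\Big\langle f,\sum_ig_ix_i\Big\rangle=\sum_ix_i^*(x_i),\qquad x_i^*=\mathbb E[g_if].
$$
The projection defining $K$ is self-adjoint, so $\mathbb E\|\sum_ig_ix_i^*\|_{V^*}\le K(V^*)=K(V)\le K(X)$. Inequality (2) now yields $T_2(X)\le1700K(X)\Lambda^2$.

### A.2 Upper bound for the risk of the jittering estimator

Assume $T_2(X)<\infty$ and fix an instance. Let
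$$
\mathcal S=\operatorname{conv}\{cc^T:|c|\le1\},\qquad\mathcal Q=\operatorname{conv}\{ee^T:e\in V,\ \|e\|\le1\}.
$$
Fix positive definite $\Sigma_0\in\mathcal S$ and $Q_0\in\mathcal Q$. We let $(\Sigma,Q)$ range over the compact convex set $\frac12(\Sigma_0+\mathcal S)\times\frac12(Q_0+\mathcal Q)$.

The Euclidean norm is a multiple of a spherical average of absolute values. Hence $L(c)=\int|\langle b,c\rangle|\,d\nu(b)$ for a finite, compactly supported measure $\nu$ whose support spans $\mathbb R^d$. For linear $H$ it follows that
$$
J_{\Sigma,Q}(H)=\sqrt{2/\pi}\int\sqrt{b^TCb}\,d\nu(b),\qquad C=(HU-I)\Sigma(HU-I)^T+HQH^T. \tag{7}
$$
This function is continuous, concave in $(\Sigma,Q)$, and convex and coercive in $H$. By Sion's minimax theorem it has a saddle point, which we denote by $(H^*,(\Sigma,Q))$.

**The saddle point is a jittering estimator.** Let $y=Uc+w$. The residual $\xi=H_{\Sigma,Q}y-c$ is symmetric and independent of $y$. For a measurable estimator $f$, put $\Delta=f(y)-H_{\Sigma,Q}y$. The sign-flip argument of [KSH23] gives
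$$
J_{\Sigma,Q}(f)=\tfrac12\mathbb E[L(\xi+\Delta)+L(\xi-\Delta)]\ge\mathbb EL(\xi).
$$
So $H_{\Sigma,Q}$ minimizes the jittering risk among all estimators. Any other linear map adds a nonzero positive semidefinite matrix to $C$, which strictly increases (7). Thus $H^*=H_{\Sigma,Q}$.

**Its robust risk.** Given $|c|\le1$ and $\|e\|\le1$, evaluate (7) for $H^*$ at the covariances $\frac12(\Sigma_0+cc^T)$ and $\frac12(Q_0+ee^T)$. There, $b^TCb\ge\frac14\langle b,H^*(Uc+e)-c\rangle^2$. The saddle property therefore gives
$$
R(H^*)\le\sqrt{2\pi}\,J_{\Sigma,Q}(H^*).
$$

To bound the right side, let $p(c,e)=(|c|^2+\|e\|^2)^{1/2}$, and let $f(y)$ be the unique minimizer of $c'\mapsto p(c',y-Uc')$. The error $h=f(Uc+w)-c$ satisfies $p(h,Uh)\le2p(c,w)$ by the triangle inequality. Hence $L(h)\le2\omega\,p(c,w)$.

Since $\Sigma\in\mathcal S$ and $Q\in\mathcal Q$, we have $\mathbb Ep(c,w)^2\le1+T_2(X)^2\le2T_2(X)^2$. Using (1),
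$$
R(H^*)\le\sqrt{2\pi}\,J_{\Sigma,Q}(f)\le4\sqrt\pi\,T_2(X)\,\omega\le8T_2(X)R^* .
$$
The inequality $\Lambda(X)\le\Lambda_J(X)$ holds because jittering estimators are linear. ∎

### A.3 Proof of Lemma 1

The covariances of unit jitters form the compact convex set $\mathcal Q$, and
$$
\|H\|^2=\max_{Q\in\mathcal Q}\operatorname{tr}(HQH^T)=\max_w\mathbb E|Hw|^2 .
$$
The trace is convex in $H$ and linear in $Q$. By Sion's theorem we may exchange the minimum over extensions with the maximum over $Q$.

For fixed $w=ug$, every extension satisfies
$$
\mathbb E|Hw|^2=\mathbb E|Tw_\parallel|^2+\mathbb E|Hu(I-P_F)g|^2 .
$$
Since $u(F^\perp)\cap E=\{0\}$, some extension vanishes on $u(F^\perp)$. The minimum over $H$ is therefore $\mathbb E|Tw_\parallel|^2$. ∎

### A.4 Proof of Lemma 2

We use two Gaussian inequalities.

*Gordon's theorem* [Gor85]. Let $G_{a,b}$ and $G'_{a,b}$ be finite centered Gaussian arrays. Suppose that $\mathbb EG_{a,b}G_{a',b'}\ge\mathbb EG'_{a,b}G'_{a',b'}$ for all indices, with equality when $a=a'$. Then, for every function $\psi$, the variable $\min_a\max_b(G_{a,b}-\psi(a))$ stochastically dominates $\min_a\max_b(G'_{a,b}-\psi(a))$. By approximation this extends to the continuous processes on compact sets used below.

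*The Maurey–Pisier inequality* [Pis86, Theorem 2.2]. Let $\phi$ be a Lipschitz map between Euclidean spaces, let $\Psi$ be convex, and let $h,h'$ be independent standard Gaussian vectors. Then
$$
\mathbb E\Psi(\phi(h)-\mathbb E\phi(h))\le\mathbb E\Psi\big(\tfrac\pi2D\phi(h)h'\big).
$$

Let $\Gamma_j\in\mathbb R^{2^{j-1}\times2^j}$, $h_j\in\mathbb R^{2^{j-1}}$, $g_j\in\mathbb R^{2^j}$, and $\gamma_j\in\mathbb R$ have independent standard Gaussian entries. For $a\in B$ and unit vectors $b_j\in\mathbb R^{2^{j-1}}$, define
$$
G_{a,b}=\sum_j\lambda_j\big(\langle\Gamma_ja_j,b_j\rangle+\gamma_j|a_j|\big),\qquad
G'_{a,b}=\sum_j\lambda_j\big(|a_j|\langle h_j,b_j\rangle+\langle g_j,a_j\rangle\big).
$$
The difference of the covariances is
$$
\sum_j\lambda_j^2\big(|a_j||a_j'|-\langle a_j,a_j'\rangle\big)\big(1-\langle b_j,b_j'\rangle\big).
$$
It is nonnegative and vanishes for $a=a'$. Apply Gordon's theorem with $\psi(a)=\sum_j\lambda_j\kappa_j|a_j|$, change signs, and take expectations:
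$$
\mathbb E\max_{a\in B}\sum_j\lambda_j\big(\kappa_j|a_j|-|\Gamma_ja_j|-\gamma_j|a_j|\big)
\le\mathbb E\max_{a\in B}\sum_j\lambda_j\big((\kappa_j-|h_j|)|a_j|-\langle g_j,a_j\rangle\big).
$$

Let $\Psi(t)=\max_{a\in B}\sum_j\lambda_jt_j|a_j|$, which is convex and positively homogeneous. By subadditivity of the maximum and (5),
$$
\mathbb E\max_{a\in B}\sum_j\lambda_j\big(\kappa_j|a_j|-|\Gamma_ja_j|\big)
\le\mathbb E\Psi(\gamma)+\mathbb E\Psi\big((\kappa_j-|h_j|)_j\big)+1. \tag{8}
$$
Since $\big||a_j|-|a_j'|\big|\le|a_j-a_j'|$, the Sudakov–Fernique inequality and (5) give $\mathbb E\Psi(\gamma)\le1$.

For the second term take $\phi(h)=(-|h_j|)_j$. The vector $D\phi(h)h'=(-\langle h_j,h_j'\rangle/|h_j|)_j$ is standard Gaussian. By the Maurey–Pisier inequality, the second term is at most $\frac\pi2\mathbb E\Psi(\gamma)\le\frac\pi2$.

The left side of (8) is thus at most $2+\pi/2<4$. Choose a realization in which every $\Gamma_j$ has full rank and the maximum is at most 4, and set $F_j=\ker\Gamma_j$. ∎

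### A.5 Proof of Lemma 3

Call a linear map $A$ from $V$ to a Euclidean space *admissible* if $L_0(x)\le|Ax|$ on $E$. Admissibility and the norm of $A$ depend only on $A^TA$. By compactness there is an admissible $A$ of least norm $\alpha>0$. It is injective on $E$.

We calibrate the size of the signal to this norm. Put $\rho=\sqrt\alpha$, and choose an isomorphism $U\colon\mathbb R^d\to E$ with $|AUc|=\rho|c|$. Consider the instance $(V,U,L)$ with the group loss
$$
L(c)=L_0(Uc)+|c|.
$$
It has $\omega\le2$, so by (1) some linear $H$ satisfies $R(H)\le4\Lambda$. Taking $c=0$ and then $e=0$ gives
$$
|He|\le4\Lambda\|e\|\quad(e\in V),\qquad L_0(Uc-UHUc)\le4\Lambda|c|\quad(c\in\mathbb R^d).
$$
For $x=Uc$ it follows that
$$
L_0(x)\le L_0(UHx)+L_0(x-UHx)\le\rho|Hx|+\frac{4\Lambda}\rho|Ax| .
$$
Hence the map $x\mapsto\sqrt2\,(\rho Hx,\ 4\Lambda Ax/\rho)$ is admissible. By minimality,
$$
\alpha\le4\sqrt2\,\Lambda\,(\rho^2+\alpha^2/\rho^2)^{1/2}=8\Lambda\sqrt\alpha ,
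$$
so $\alpha\le64\Lambda^2$. ∎

## B Proof of Corollary 1

Assume statement 3. Finite-dimensional spaces have type 2, so let $X$ be infinite-dimensional. We use Mazur's observation that every finite-dimensional $V\subset X$ admits a closed subspace $X'$ of finite codimension with
$$
\|x\|\le2\|x+x'\|\qquad(x\in V,\ x'\in X'). \tag{9}
$$
One takes the common kernel of finitely many functionals that norm $V$ within a factor 2.

### B.1 A uniform extension constant

We claim that there are a closed subspace $X_0$ of finite codimension and a constant $M$ with the following property. Every operator $T$ from a finite-dimensional subspace of $X_0$ into a finite-dimensional subspace $Z$ of $\ell_1(\ell_2)$ extends to an operator $X\to Z$ of norm at most $M\|T\|$.

Suppose not. We can then choose inductively:

- decreasing closed subspaces $X_k$ of finite codimension, such that (9) holds for $V=E_1+\dots+E_{k-1}$ and $X'=X_k$;
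- finite-dimensional subspaces $E_k\subset X_k$ and $Z_k\subset\ell_1(\ell_2)$, and norm-one operators $T_k\colon E_k\to Z_k$ with no extension of norm at most $4^k$.

On the span of the $E_k$, the coordinate projections $P_k$ have norm at most 4. So $Tx=(2^{-k}T_kP_kx)_k$ defines a bounded operator from the closed span into the $\ell_1$-sum of the $Z_k$. This sum is isometric to a closed subspace of $\ell_1(\ell_2)$.

By assumption, $T$ has a bounded extension $\tilde T$. Its $k$-th component, multiplied by $2^k$, extends $T_k$ with norm at most $2^k\|\tilde T\|$. For large $k$ this is a contradiction.

### B.2 From extensions to estimators

Let $(V,U,L)$ be an instance in $X_0$. By (9) and Dvoretzky's theorem, there is a linear map $\iota\colon\mathbb R^d\to X_0$ with
$$
|c|\le\|\iota c\|\le2|c|,\qquad\|x\|\le2\|x+\iota c\|\qquad(x\in V,\ c\in\mathbb R^d).
$$
These inequalities imply $|c|\le3\|x+\iota c\|$. The operator $T(Uc+\iota c)=c$, with values in $(\mathbb R^d,L)$, therefore has norm at most $3\omega$. Its target embeds isometrically into $\ell_1(\ell_2)$, so it has an extension $\tilde T$ of norm at most $3M\omega$.

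The linear estimator $H=\tilde T|_V$ satisfies
$$
H(Uc+e)-c=\tilde T(e-\iota c).
$$
Hence $R(H)\le9M\omega\le9MR^*$, and $\Lambda(X_0)\le9M$. By Theorem 1, $X_0$ has type 2. Since $X_0$ has finite codimension, $X$ has type 2 as well. ∎

## C Proof of Theorem 2

### C.1 The space

For $n\ge1$, set
$$
r(n)=2^{n^2+1},\qquad P(n)=5^{r(n)},\qquad\Phi(n)=(2P(n)^2+1)^{P(n)} .
$$
A family of sets is *$n$-allowed* if it consists of at most $\Phi(n)$ pairwise disjoint subsets of $\{n+1,n+2,\dots\}$. Write $Ia$ for the restriction of a sequence $a$ to a set $I$.

On finitely supported sequences, define a norm $\tau$ by
$$
\tau(a)=\max\Big\{\|a\|_\infty,\ \frac12\sup_{n}\ \sup_{(I_i)\ n\text{-allowed}}\ \sum_i\tau(I_ia)\Big\}. \tag{10}
$$
Precisely, $\tau$ is the increasing limit obtained by iterating the right side, starting from $\|\cdot\|_\infty$. It is monotone in the absolute values of the entries, and $\|a\|_\infty\le\tau(a)\le\|a\|_1$.

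Let $Y$ be the completion under $\|y\|_Y=\tau((y_i^2)_i)^{1/2}$, and let $X=Y^*$. The space $Y$ is a 2-convex Banach lattice with a normalized 1-unconditional basis. Disjointly supported vectors satisfy
$$
\frac12\sum_i\|y_i\|_Y^2\le\Big\|\sum_iy_i\Big\|_Y^2\le\sum_i\|y_i\|_Y^2. \tag{11}
$$
The right inequality always holds, and the left one holds if the supports are $n$-allowed for some $n$.

**Smoothness.** Let $y_1,\dots,y_k$ be disjointly supported, with nonincreasing norms. For $2\le l\le k$, at least $l/2$ of the first $l$ vectors vanish on $\{1,\dots,\lfloor l/2\rfloor\}$. By (11), $\|y_l\|_Y\le2l^{-1/2}\|\sum_iy_i\|_Y$. Summing cubes shows that $Y$ satisfies a lower 3-estimate.

A 2-convex lattice with a lower 3-estimate is 4-concave and has an equivalent norm with modulus of smoothness of power type 2 [LT79, 1.f.7, 1.d.8, 1.f.1]. In particular, $Y$ is reflexive and has type 2, and $X$ is reflexive with a 1-unconditional basis.

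In the equivalent formulation of [BCL94], there are a norm $\|\cdot\|'$ and constants $D,S$ with $\|y\|_Y\le\|y\|'\le D\|y\|_Y$ and
$$
\|y+z\|'^2+\|y-z\|'^2\le2\|y\|'^2+S\|z\|'^2 .
$$
If a functional that norms $y$ for $\|\cdot\|'$ vanishes at $z$, then $\|y-z\|'\ge\|y\|'$, and therefore
$$
\|y+z\|'^2\le\|y\|'^2+S\|z\|'^2. \tag{12}
$$

### C.2 Failure of type 2

We first show that finitely supported probability vectors can have arbitrarily small $\tau$-norm. Let $\tau_m(a)$ be the supremum of $\sum_{i\le m}\tau(I_ia)$ over disjoint sets $I_1,\dots,I_m$.

Call $\beta>0$ *attainable* if for all $m,n\ge1$ there is a finitely supported probability vector $a$, supported beyond $n$, with $\tau_m(a)\le\beta$. The value 1 is attainable. We show that if $\beta$ is attainable, so is $3\beta/4$.

Fix $m,n$ and a large integer $k$. Choose successively integers $n=p_0<p_1<\dots<p_k$ and probability vectors $a_j$ supported in $(p_{j-1},p_j]$ with $\tau_{m\Phi(p_{j-1})}(a_j)\le\beta$. Let $a=\frac1k\sum_ja_j$, and let $I_1,\dots,I_m$ be disjoint.

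By (10), each $\tau(I_ia)$ is either at most $1/k$, or equals $\frac12\sum_l\tau(I_{il}a)$ for a $q_i$-allowed family of subsets $I_{il}\subset I_i$. Hence
$$
\sum_i\tau(I_ia)\le\frac mk+\frac1{2k}\sum_{j=1}^k\ \sum_{i,l}\tau(I_{il}a_j).
$$
For at most $m$ values of $j$, some $q_i$ lies in $(p_{j-1},p_j)$. For these, the inner sum is at most $\|a_j\|_1=1$. For every other $j$, only indices with $q_i\le p_{j-1}$ contribute. They supply at most $m\Phi(p_{j-1})$ disjoint sets, so the inner sum is at most $\beta$. Thus $\tau_m(a)\le\frac{3m}{2k}+\frac\beta2$, which is at most $3\beta/4$ for large $k$.

Now let $a$ be a probability vector with $\tau(a)\le\beta$, and let $e_i^*\in X$ be the coordinate functionals. Then $w=\sum_ig_i\sqrt{a_i}\,e_i^*$ is a unit jitter. Testing it against the vector $(\operatorname{sign}(g_i)\sqrt{a_i})_i$, whose norm in $Y$ is at most $\sqrt\beta$, gives $\mathbb E\|w\|\ge\sqrt{2/(\pi\beta)}$. Since $\beta$ can be arbitrarily small, $X$ does not have type 2.

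### C.3 Upper bound for the jittering risk

We use the following lemma on operators of limited rank, which is proved in Section C.4.

**Lemma 4.** *Let $E\subset X$ be finite-dimensional. Let $T$ be a linear map of norm at most one from $E$ to a Euclidean space of dimension at most $r(n)$. Then there is an operator $H$ from $X$ to the same space with $\|H\|\le5$ that agrees with $T$ on all $x\in E$ whose first $n$ coordinates vanish.*

Let $E\subset V\subset X$ be finite-dimensional, let $T$ be a Euclidean-valued map on $E$ with $\|T\|\le1$, and let $w=ug=\sum_ig_ix_i$ be a unit jitter. With $F=u^{-1}(E)$,
$$
\mathbb E|Tw_\parallel|^2=\sum_ks_k^2,
$$
where $1\ge s_1\ge s_2\ge\dots$ are the singular values of $TuP_F$, padded with zeros. Put $n_1=3$ and $n_{t+1}=2^{n_t^2}$, so that $r(n_t)=2n_{t+1}$. We split the sum into the windows $2n_t<k\le2n_{t+1}$. Only finitely many windows contribute.

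**One operator for each window.** We construct operators $H_t$ on $X$ inductively, each of norm at most 5 and rank at most $2n_{t+1}$. Let $Y_t\subset X^*=Y$ be the range of $H_t^*$, and set $Y_{<t}=Y_{t-2}+Y_{t-4}+\cdots$.

For $t\ge3$, the space $Y_{<t}$ has dimension at most $4n_{t-1}$. Its unit sphere for $\|\cdot\|'$ therefore has a $2^{-t}$-net of size at most
$$
2^{4(t+2)n_{t-1}}\le2^{n_{t-1}^2}=n_t .
$$
Let $\mathcal N_t\subset X$ contain one norming functional for each point of the net. For $t\le2$, let $\mathcal N_t$ be empty.

Let $\Pi_t$ project onto the leading $2n_{t+1}$ left singular vectors of $TuP_F$, or onto all of them if there are fewer. Apply Lemma 4 to $\Pi_tT$ with $n=n_t$, and call the resulting operator $\tilde H_t$. Define $H_t$ as $\tilde H_t$ followed by the orthogonal projection onto $(\tilde H_t\mathcal N_t)^\perp$. Then every functional in $\mathcal N_t$ vanishes on $Y_t$.

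Both $(\tilde H_t-\Pi_tT)uP_F$ and $H_t-\tilde H_t$ have rank at most $n_t$. So $H_tuP_F$ differs from $\Pi_tTuP_F$ by a matrix of rank at most $2n_t$. By the Eckart–Young theorem,
$$
\sum_{2n_t<k\le2n_{t+1}}s_k^2\le\|H_tuP_F\|_{\mathrm{HS}}^2\le\sum_i|H_tx_i|^2. \tag{13}
$$

**Combining the windows.** Let $y\in Y_{<t}$ and $z\in Y_t$. Approximate $y$ by a net point scaled to the same norm, and apply (12) to that point. This gives
$$
\|y+z\|'\le(1+2^{-t})\big(\|y\|'^2+S\|z\|'^2\big)^{1/2}.
$$
We have $\prod_t(1+2^{-t})<3$. By induction, vectors $y_t\in Y_t$ with indices of one fixed parity satisfy
$$
\Big\|\sum_ty_t\Big\|_Y^2\le9SD^2\sum_t\|y_t\|_Y^2 .
$$
Take $y_t=H_t^*b_t$ and pass to adjoints. For each parity we obtain $\sum_t|H_tx|^2\le225SD^2\|x\|^2$ for all $x\in X$.

Summing (13) over both parities and adding the first six singular values yields
$$
\mathbb E|Tw_\parallel|^2\le6+450SD^2=:M^2 .
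$$
By Lemma 1, $T$ extends to $V$ with norm at most $M$.

**Arbitrary subspaces.** Let $T$ be a Hilbert-valued operator on any subspace $E\subset X$. For each finite-dimensional $V\subset X$, extend $T|_{E\cap V}$ to $V$ with norm at most $M\|T\|$. Take pointwise weak limits along an ultrafilter refining the order filter of these subspaces. The limit is a linear extension to $X$ of norm at most $M\|T\|$. ∎

### C.4 Proof of Lemma 4

Write $P=P(n)$. Choose a $\frac12$-net $b_1,\dots,b_P$ of the unit sphere of the target, with repetitions if needed. By the Hahn–Banach theorem and reflexivity, there are $y_l\in Y$ of norm at most one with $\langle x,y_l\rangle=\langle b_l,Tx\rangle$ on $E$.

Set the first $n$ coordinates of each $y_l$ to zero. This does not increase the norms. It preserves the identities on the subspace $E_n$ of those $x\in E$ whose first $n$ coordinates vanish.

Let $z$ be the sum of the entrywise absolute values of the $y_l$, so $\|z\|_Y\le P$. On the support of $z$, round each entry of $y_l/z$ toward zero to a multiple of $P^{-2}$, and multiply by $z$ again. The resulting vectors $y_l'$ satisfy $\|y_l'\|_Y\le1$ and $\|y_l-y_l'\|_Y\le1/P$.

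Partition the support of $z$ according to the $P$ rounded values. There are at most $(2P^2+1)^P=\Phi(n)$ cells, so the partition is $n$-allowed. Let $z_\alpha$ be the normalized restrictions of $z$ to the cells. Then $y_l'=\sum_\alpha c_{l\alpha}z_\alpha$, and $\sum_\alpha c_{l\alpha}^2\le2$ by (11).

Define a Euclidean-valued operator on $X$ by
$$
Ax=\big((\langle x,z_\alpha\rangle)_\alpha,\ (\langle x,y_l-y_l'\rangle)_l\big).
$$
The right inequality in (11) gives $\|A\|^2\le1+1/P\le2$. For $x\in E_n$, the Cauchy–Schwarz inequality gives
$$
|Tx|\le2\max_l|\langle x,y_l\rangle|\le2\sqrt3\,|Ax| .
$$
Hence $T=A'A$ on $E_n$ for a matrix $A'$ of norm at most $2\sqrt3$, which we take to be zero on $(AE_n)^\perp$. The operator $H=A'A$ has norm at most $2\sqrt6<5$. ∎

### C.5 Jittering for Euclidean losses

We finally justify the remark after Theorem 2. Consider an instance in $X$ with a Euclidean loss $L$. The argument of Section B.2, now with a Hilbert target, gives a linear estimator $H$ with $R(H)\le9MR^*$.

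Repeat the saddle-point argument of Section A.2 with the loss $L^2$. The payoff is linear in $(\Sigma,Q)$, and its value at $H$ is at most $2R(H)^2$. The saddle point is again a jittering estimator $H^*$, and $R(H^*)^2$ is at most four times the saddle value. Hence $R(H^*)\le\sqrt8\,R(H)\le26MR^*$. ∎
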